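# Exact Constants for the Recursive Median Matching of Random Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much is lost when the optimal matching of a Monte Carlo sample to a second point set is replaced by the recursive median matching proposed for multivariate concomitants. For two uniform samples in a cube we give an exact formula for the expected mean squared distance, valid for every sample size $n$, every dimension, and every preassigned tree of axis-parallel cuts. In the square, alternating median cuts cost asymptotically $\pi/(2\ln 2)\approx 2.27$ times the minimum, and the best tree costs $\sqrt2\pi/(3\ln 2)\approx 2.14$ times the minimum.

Three further results take $n$ to be a power of 2. For positive Hölder densities on the square we find the limiting distribution of the displacements. For uniform samples in the square, no preassigned scheme of median cuts, straight or curved, achieves a ratio below $1/\ln 2\approx1.44$. For uniform samples in three or more dimensions, solving small blocks exactly makes the method asymptotically optimal in $O(n\log n)$ time.

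2020 *Mathematics Subject Classification: 65C05, 60D05, 90C27*

**Keywords:** Concomitants, Random Matching, k-d Trees, Quasi-Monte Carlo

## 1. Introduction

Hesterberg's multivariate concomitants procedure moves each residual of a simulation from its random covariate vector to a nearby Quasi-Monte Carlo point. This requires a matching of a sample $\mathbf X$ to another set $\mathbf Z$ of $n$ points in $d$ dimensions. To avoid the Hungarian algorithm, he halves both sets on the first coordinate, halves each half on the second, and continues cyclically until single points remain. He judges the result from a plot. We ask what this shortcut costs, and whether other cuts would cost less.

Write $(X_w,Z_w)$ for the matched pairs, and let

$$M_p=n^{-1}\sum_w|X_w-Z_w|^p,\qquad p\ge1. \tag{1.1}$$

Let $M_p^{\rm opt}$ be the minimum over all matchings. For two independent samples from a positive Hölder density on the closed unit square,

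$$\mathrm E[M_2^{\rm opt}]\sim\frac{\ln n}{2\pi n}. \tag{1.2}$$

The expected squared Wasserstein distance from one sample to its distribution is asymptotically half of this. Hence the constant in (1.2) is also halved when $\mathbf Z$ is a fixed set within Wasserstein distance $O(n^{-1/2})$ of the distribution. These results are due to Ambrosio, Stra, and Trevisan (2019) in the uniform case, and to Ambrosio, Goldman, and Trevisan (2022) in general. The order was found by Ajtai, Komlós, and Tusnády (1984), whose upper bound uses a related dyadic recursion.

The recursive method matches the leaves of two k-d trees (Bentley 1975). It reappears in Nurbekyan, Iannantuono, and Oberman (2020), who leave its approximation error open, and with oblique cuts in Genest et al. (2025). The closest analysis is by Zhang, Wang, and Zhang (2026). For densities bounded above and below they obtain a root mean square rate, no faster than $n^{-1/(2d)}$, for a version anchored to the cuts of the population. For cuts taken from the data they prove consistency to a fixed depth. We treat cuts taken from the data, down to single points, and obtain the constants.

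Section 2 covers axis-parallel cuts, Section 3 nonuniform densities, Section 4 cuts of any shape, and Section 5 higher dimensions. All proofs are in the appendix.

## 2. Cuts Parallel to the Axes

A *rule* is a binary tree with $n$ leaves, together with a coordinate $j(v)$ for each internal node $v$. It is chosen before the data are seen. The children of $v$ are $v0$ and $v1$, and $m_v$ is the number of leaves under $v$. Of the $m_v$ points that reach $v$, which we call group $v$, the $m_{v0}$ smallest in coordinate $j(v)$ go to $v0$ and the others to $v1$. Points of the two sets that reach the same leaf are matched.

Hesterberg's rule has $|m_{v0}-m_{v1}|\le1$ and takes the coordinates cyclically. Other rules give unequal splits, sorting into many slices at once, and the median version of Hilbert sorting (see Bernton et al. 2019).

Assign side lengths $\lambda_{v,1},\ldots,\lambda_{v,d}$ to each node. They equal 1 at the root. On passing from $v$ to a child $vi$, side $j(v)$ is multiplied by $(m_{vi}+1)/(m_v+1)$ and the other sides are unchanged. Put

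$$b_v^2=\sum_{j\ne j(v)}\lambda_{v,j}^2,\qquad \kappa_v=1-\frac1{m_{v0}+1}-\frac1{m_{v1}+1}+\frac1{m_v+1}.$$

**Theorem 1**

For two independent uniform samples of size $n$ in $[0,1]^d$, and any rule,

$$\mathrm E[M_2]=\frac d{3(n+1)}+\frac1{3n}\sum_{v\ \rm internal}\kappa_vb_v^2. \tag{2.1}$$

For $d=1$ the sum vanishes, leaving the familiar cost of sorting. For $d=2$, $b_v$ is the expected length of the cut, and $\kappa_v$ is close to 1 unless one part is small. Thus the cost in the plane is essentially the sum of the squared lengths of the cuts, divided by $3n$.

### 2.1 The Best Rule in the Plane

**Theorem 2**

Take two independent uniform samples in the unit square. Hesterberg's rule has

$$\mathrm E[M_2]=\frac{\log_2n}{4n}+O(1/n). \tag{2.2}$$

There is an absolute constant $C$ such that every rule has

$$\mathrm E[M_2]\ge\frac{\log_2n-C}{3\sqrt2\,n}, \tag{2.3}$$

and the minimum over rules is asymptotic to the right side.

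Dividing by (1.2) gives the ratios $2.27$ and $2.14$ of the abstract. The best constant comes from repeatedly halving rectangles with sides in the ratio $\sqrt2:1$, the shape of A4 paper. Starting from a $2\times3$ array of rectangles already comes within $0.2\%$ of it. No fixed set $\mathbf Z$ can achieve less than half the bound (2.3); see (A.2).

## 3. Nonuniform Covariates

We return to Hesterberg's rule, with $d=2$ and $n=2^N$. Let the sample have distribution $\mu$, with density $f$.

Applying the rule to $\mu$ itself gives half-open rectangles $A_v$ of probability $2^{-|v|}$, where $|v|$ is the level of $v$. Call $\mathbf Z$ *balanced* if it has one point in each rectangle of level $N$. When the coordinates are independent, Hesterberg's planar Hammersley points, transformed by the marginal quantile functions, are balanced. This is because $2^s$ consecutive integers have distinct residues modulo $2^s$.

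**Theorem 3**

Suppose that $f$ is positive and Hölder continuous on the closed unit square. For almost every $x$, the ratio of width to height of the rectangle of level $2i$ containing $x$ has a limit $\rho(x)\in(0,\infty)$ as $i\to\infty$. Let $\mathbf Z$ be balanced and let $w$ be a uniformly chosen leaf. Then, in distribution as $N\to\infty$,

$$\Big(Z_w,\ \sqrt{n/N}\,(X_w-Z_w)\Big)\to\left(X,\ \frac{\big(\sqrt{\rho(X)}\,g_1,\ \sqrt{2/\rho(X)}\,g_2\big)}{\sqrt{24f(X)}}\right), \tag{3.1}$$

where $X\sim\mu$ and $g_1,g_2\sim N(0,1)$ are independent. For every $p\ge1$,

$$\lim_{N\to\infty}(n/N)^{p/2}\,\mathrm E[M_p]=24^{-p/2}\int f(x)^{1-p/2}\,\mathrm E\Big[\big(\rho(x)g_1^2+2g_2^2/\rho(x)\big)^{p/2}\Big]dx. \tag{3.2}$$

If $\mathbf Z$ is instead a second independent sample from $\mu$, the limiting displacement is multiplied by $\sqrt2$, and (3.2) by $2^{p/2}$.

For $p=2$ the ratio to the optimum therefore tends to

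$$\frac{\pi}{6\ln2}\int\Big(\rho(x)+\frac2{\rho(x)}\Big)dx\ \ge\ \frac{\sqrt2\,\pi}{3\ln2}.$$

The optimal constant is the same for all these densities, whereas the recursive constant depends on $f$ through $\rho$. For independent coordinates with marginal densities $f_1$ and $f_2$, we have $\rho(x)=f_2(x_2)/f_1(x_1)$.

Hesterberg's own criterion is the sum of the distances. For uniform covariates and his planar points, (3.2) gives an expected sum asymptotic to $\gamma\sqrt{n\ln n}$, where

$$\gamma=\frac{\mathrm E\sqrt{g_1^2+2g_2^2}}{\sqrt{24\ln2}}\approx0.374.$$

## 4. Oblique and Curved Cuts

One might suspect that the loss is caused by the rectangles. Part of it is unavoidable for median cuts of any shape, even if the recursion is stopped early and the remaining groups are matched optimally.

**Theorem 4**

Let $\mathbf X$ be a uniform sample of size $n=2^N$ in the unit square, and let $1\le K\le N$. For each binary word $v$ of length less than $K$, fix a Borel function $\psi_v$ whose level sets have area zero, and halve group $v$ at the median of $\psi_v$. Let $\mathbf Z$ be divided into $2^K$ equal labeled blocks, independently of $\mathbf X$. Match each group of level $K$ to the corresponding block in any way. Then

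$$\mathrm E[M_2]\ge\frac{K-\log_2N-2}{4\pi n}. \tag{4.1}$$

If $\mathbf Z$ is a second independent uniform sample, divided by the same procedure, the bound is doubled.

When the final groups have size $n^{o(1)}$, we have $K\sim\ln n/\ln2$. The cost is then asymptotically at least $1/\ln2$ times the optimum, both for a second sample and for a balanced set. By conditioning, the $\psi_v$ may be chosen at random, independently of the samples.

The theorem does not cover directions estimated from the sample, or the merging of several trees as in Genest et al. (2025). For uniform samples, the best ratio for preassigned oblique median cuts is at least $1/\ln 2$. We do not know whether such cuts can improve on A4 paper.

## 5. Three or More Dimensions

For the cyclic rule, level $k$ contributes a term of order $2^{k(1-2/d)}$ to the sum in (2.1). In the plane all levels matter equally. For $d\ge3$ the last few dominate, and these can be handled exactly. The following combination of Hesterberg's two methods is patterned on Karp's (1977) partitioning algorithm for the traveling salesman problem.

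`Algorithm:`

`Apply` $K$ `levels of the cyclic median rule to both sets, with` $K$ `a multiple of` $d$.

`Match corresponding groups of size` $m=n2^{-K}$ `by the Hungarian algorithm, with costs` $|x-z|^p$.

This takes $O(n\log n+nm^2)$ operations, which is $O(n\log n)$ when $m$ is of order $\sqrt{\log n}$.

**Theorem 5**

Let $d\ge3$, $p\ge1$ and $n=2^N$, and let $\mathbf X$ be a uniform sample in $[0,1]^d$. Let $\mathbf Z$ be either a second independent uniform sample, or the centers of the $n$ boxes obtained by halving the cube cyclically $N$ times. If $m\to\infty$, however slowly, then the algorithm satisfies

$$\mathrm E[M_p]\,/\,\mathrm E[M_p^{\rm opt}]\to1. \tag{5.1}$$

By Theorem 4 this fails in the plane for $p=2$ whenever $m=n^{o(1)}$. The proof of (5.1) is a subadditivity argument. Goldman and Trevisan (2021) used subadditivity to show that $n^{p/d}\mathrm E[M_p^{\rm opt}]$ converges for two samples. Here the subdivision is made by the data, so it also produces a matching.

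## Appendix: Proofs

We write $\mathrm{Var}$ for the trace of the covariance matrix, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

### A.1 Boxes along a path

Fix a rule, and let $\mu$ have a density on the cube. Define random boxes, starting with the cube at the root. In coordinate $j(v)$, let $B_{v0}$ be the part of $B_v$ below the smallest point of group $v1$, and let $B_{v1}$ be the part above the largest point of group $v0$. Sibling boxes overlap slightly, but no box has a point of its own group on its boundary.

The next lemma is a form of Tukey's (1947) statistically equivalent blocks; see Walther and Zhao (2023) for its use with k-d trees.

**Lemma.** Along any fixed path, the ratios $\mu(B_{vi})/\mu(B_v)$ are independent, with distributions $\mathrm{Beta}(m_{vi}+1,\,m_v-m_{vi})$. Given the boxes down to $B_v$, group $v$ is an i.i.d. sample from $\mu$ conditioned on $B_v$.

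*Proof.* Suppose the last statement holds at $v$. Transform coordinate $j(v)$ by its conditional distribution function on $B_v$. The ratio for $v0$ is then the $(m_{v0}+1)$'st smallest of $m_v$ independent uniform variables, whatever the earlier boxes are. Given its value, the points below it are i.i.d. from $\mu$ conditioned on $B_{v0}$. The case of $v1$ is symmetric. ∎

Suppose that $n=2^N$ and all splits are equal, and put $m_k=n2^{-k}$. Along a fixed path, let $\frac12+\xi_k$ be the fraction of the mass of the level $k$ box that lies below its cut. The $\xi_k$ are independent, and the moments of the Beta distribution give, for each $q\ge1$,

$$|\mathrm E\xi_k|\le\frac1{m_k},\qquad\mathrm{Var}(\xi_k)=\frac{m_k}{4(m_k+1)^2},\qquad\|\xi_k\|_q\le C_qm_k^{-1/2}. \tag{A.1}$$

### A.2 Proof of Theorem 1

For two independent samples,

$$\mathrm E[M_2]=2n^{-1}\sum_w\mathrm{Var}(X_w). \tag{A.2}$$

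For a fixed $\mathbf Z$, $\mathrm E[M_2]$ is at least half of this.

At a node $v$ we abbreviate $m_v,m_{v0},m_{v1}$ to $m,m_0,m_1$, and put $a_v=\lambda_{v,j(v)}$. By the lemma, the expected sides of $B_v$ are the $\lambda_{v,j}$. Let $c_v$ be its expected center, and let $c$ be the center of the cube. At a leaf, $\mathrm E[X_w]=c_w$.

On passing to $v0$, coordinate $j(v)$ of $c_v$ changes by $-a_vm_1/(2(m+1))$. On passing to $v1$ it changes by $a_vm_0/(2(m+1))$. Along the path to a uniformly chosen leaf these steps have probabilities $m_0/m$ and $m_1/m$, so $c_v$ is a martingale. Since the $X_w$ are a rearrangement of the sample,

$$\sum_w\mathrm{Var}(X_w)=\frac{nd}{12}-\sum_w|c_w-c|^2=\frac{nd}{12}-\sum_v\frac{m\,m_0m_1}{4(m+1)^2}\,a_v^2. \tag{A.3}$$

Now let

$$I_v=\Big(\frac m{12}-\frac m{6(m+1)}\Big)\sum_j\lambda_{v,j}^2=\frac{m^3-m}{12(m+1)^2}\sum_j\lambda_{v,j}^2,$$

which vanishes at the leaves. Use the second form for coordinate $j(v)$, together with $m^3-m_0^3-m_1^3=3m\,m_0m_1$, and the first form for the other coordinates. This gives

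$$I_v-I_{v0}-I_{v1}=\frac{m\,m_0m_1}{4(m+1)^2}\,a_v^2+\frac16\kappa_vb_v^2.$$

Summing over $v$ and substituting in (A.3),

$$\sum_w\mathrm{Var}(X_w)=\frac{nd}{6(n+1)}+\frac16\sum_v\kappa_vb_v^2.$$

With (A.2), this is (2.1). ∎

### A.3 Proof of Theorem 2

Put

$$\Sigma_a=\sum_v\frac{2m_0m_1}{(m+1)^2}\,a_v^2,\qquad\Sigma_b=\sum_v\kappa_vb_v^2,$$

so that $3n\mathrm E[M_2]=2n/(n+1)+\Sigma_b$.

*Upper bounds.* Under Hesterberg's rule the groups of level $k$ have size $n2^{-k}+O(1)$. Each cut at that level multiplies a side by $\frac12(1+O(2^k/n))$. So the $\lambda_{v,j}$ at level $k$ equal the sides of the dyadic rectangles times $1+O(2^k/n)$, and $\kappa_v=1+O(2^k/n)$. An even level contributes $1+O(2^k/n)$ to $\Sigma_b$, an odd level contributes $\frac12+O(2^k/n)$, and the final incomplete level contributes $O(1)$. Hence $\Sigma_b=\frac34\log_2n+O(1)$, which proves (2.2).

Alternatively, first cut the square into $r$ columns and each column into $s$ parts, with counts as equal as possible, and then apply Hesterberg's rule in each part. The levels now contribute $r/s$ and $s/(2r)$ alternately, with the same errors, so

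$$\Sigma_b=\frac12\Big(\frac rs+\frac s{2r}\Big)\log_2n+O_{r,s}(1).$$

The coefficient tends to $1/\sqrt2$ as $s/r\to\sqrt2$.

*Lower bound.* Let $\Phi_v=\frac m{m+1}(\lambda_{v,1}^2+\lambda_{v,2}^2)$. Then

$$\Phi_{v0}+\Phi_{v1}-\Phi_v=\kappa_vb_v^2-\frac{2m_0m_1}{(m+1)^2}\,a_v^2.$$

Summing, and discarding the nonnegative terms from the leaves, gives $\Sigma_a\le\Sigma_b+2n/(n+1)$. Thus $3n\mathrm E[M_2]$ is at least as large as both $\Sigma_a$ and $\Sigma_b$. The definition of the sides gives $a_vb_v=(m+1)/(n+1)$. By the arithmetic-geometric mean inequality at each node,

$$3n\mathrm E[M_2]\ge\frac{\Sigma_a+\Sigma_b}2\ge\frac1{\sqrt2\,(n+1)}\sum_v2\sqrt{\kappa_vm_0m_1}. \tag{A.4}$$

Let $H$ be the binary entropy in bits. It satisfies $H(t)\le2\sqrt{t(1-t)}$; see Topsøe (2001). We claim that for an absolute constant $C$,

$$mH(m_0/m)\le2\sqrt{\kappa_vm_0m_1}+C. \tag{A.5}$$

By symmetry assume $m_0\le m_1$. We have $1-2/m_0\le\kappa_v\le1$, and also

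$$\kappa_v=\frac{m_0}{m_0+1}\cdot\frac{m_1}{m_1+1}\cdot\frac{m+2}{m+1}\ge\frac14.$$

Choose $R$ so that $H(t)\le\sqrt{t(1-t)}$ for $t<1/(1+R)$. If $m_1>Rm_0$, then (A.5) holds with $C=0$. Otherwise $2\sqrt{m_0m_1}\,(1-\sqrt{\kappa_v})\le4\sqrt R$, and (A.5) holds with $C=4\sqrt R$.

The left sides of (A.5) telescope to $n\log_2n$, and there are $n-1$ internal nodes. Substitution in (A.4) proves (2.3). ∎

### A.4 Proof of Theorem 3

Let $\alpha\in(0,1]$ be a Hölder exponent of $f$, and put $\ell_k=2^{-k/2}$, so that $\ell_km_k^{-1/2}=n^{-1/2}$. Fix an infinite path $\omega=(\omega_0,\omega_1,\ldots)$. Let $j_k$ be the coordinate cut at level $k$, and $e_{j_k}$ the corresponding unit vector. Constants below depend only on $f$ and on the order of the moment being taken.

*Step 1: Perturbed rectangles.* Consider sequences $u$ with $|u_k|\le\frac14$ and $\sum|u_k|\le2$. Let $A_0(u)$ be the square. To obtain $A_{k+1}(u)$, cut $A_k(u)$ in coordinate $j_k$ so that a fraction $\frac12+u_k$ of its mass lies below the cut, and keep part $\omega_k$. For $u=0$ these are the rectangles of Section 3 along $\omega$.

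Since $f$ is bounded above and below, each cut keeps a proportion of the side that is bounded away from 0 and 1. So the diameters are $O(\beta^k)$ for some $\beta<1$, and the rectangles shrink to a point $x(u)$. By Hölder continuity the proportion kept is $\frac12\pm u_k+O(\beta^{k\alpha})$. Multiplying these proportions shows that both sides of $A_k(u)$ lie in $[\ell_k/C,\,C\ell_k]$.

The same products show that $2^i$ times the sides of $A_{2i}(0)$ converge to positive limits $a$ and $b$. Since this rectangle has mass $4^{-i}$, we have $abf(x(0))=1$. Put $\rho=a/b$.

*Step 2: Stability of a cut.* Take a rectangle $A$ in the square with sides in $[\ell/C,\,C\ell]$, and let $L$ be the side being cut. Write the cut at mass fraction $\frac12+t$, for $|t|\le\frac14$, as

$$c=\text{midpoint}+Lt+R(A,t).$$

It solves $(\frac12-t)\mu(A^-)-(\frac12+t)\mu(A^+)=0$, where $A^-$ and $A^+$ are the two parts, and $R=O(\ell^{1+\alpha})$.

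The left side is continuously differentiable. Its derivatives in $c$ and in the four edges are combinations of integrals of $f$ along segments, and its derivative in $t$ is $-\mu(A)$. Replace $f$ by its value at one point of $A$, and $c$ by $c-R$. This changes the former derivatives by $O(\ell^{1+\alpha})$ and the latter by $O(\ell^{2+\alpha})$. The derivative in $c$ is of exact order $\ell$, and $R$ vanishes for a constant density. Implicit differentiation therefore shows that $R$ has derivatives $O(\ell^\alpha)$ in the edges and $O(\ell^{1+\alpha})$ in $t$.

Let $\eta_k$ be the largest difference between corresponding edges of $A_k(u)$ and $A_k(0)$, and write $R_k(u)=R(A_k(u),u_k)$. The set of pairs $(A,t)$ just considered is convex, so

$$|R_k(u)-R_k(0)|\le C\ell_k^\alpha(\eta_k+\ell_k|u_k|). \tag{A.6}$$

The midpoints differ by at most $\eta_k$. Hence $\eta_{k+1}\le(1+C\ell_k^\alpha)\eta_k+C\ell_k|u_k|$, and since $\sum\ell_k^\alpha<\infty$,

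$$\eta_k\le C\sum_{i<k}\ell_i|u_i|. \tag{A.7}$$

*Step 3: Expansion in tent functions.* This step is analogous to the Lévy–Ciesielski construction of the Brownian bridge. Put

$$y_k=\sum_{i\ge0}\omega_{k+2i}2^{-i-1},\qquad T_k=1-|2y_k-1|.$$

Before cut $k$, mark the point at relative position $y_k$ in side $j_k$. After the cut, mark the point at relative position $y_{k+2}$ in the part kept. If the cut is at the midpoint plus $h$, the mark moves by exactly $T_kh$. Indeed it moves by $y_{k+2}h$ if $\omega_k=0$, and by $(1-y_{k+2})h$ if $\omega_k=1$.

The marks converge to the coordinates of $x(u)$. Writing $L_k(u)$ for side $j_k$ of $A_k(u)$, we get

$$x(u)-x(0)=\sum_kT_k\big(L_k(u)u_k+R_k(u)-R_k(0)\big)e_{j_k}.$$

Use (A.6), (A.7) and $|L_k(u)-L_k(0)|\le C\min(\ell_k,\eta_k)$ to obtain

$$\Big|x(u)-x(0)-\sum_kT_kL_k(0)u_ke_{j_k}\Big|\le C\sum_k\ell_k^{1+\alpha}|u_k|+C\sum_k|u_k|\min\Big(\ell_k,\sum_{i<k}\ell_i|u_i|\Big). \tag{A.8}$$

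*Step 4: The sample.* Let $w$ consist of the first $N$ digits of $\omega$, and take the $\xi_k$ of (A.1) along this path. Let $\tau$ be the first $k$ at which $m_k<256$ or $|\xi_k|>m_k^{-1/4}$. Put $u_k=\xi_k$ for $k<\tau$, and $u_k=0$ otherwise. Then $|u_k|\le\frac14$ and $\sum|u_k|\le\frac14(1-2^{-1/4})^{-1}<2$, as Step 1 requires.

By (A.1) and Markov's inequality, $P(\tau\le k)\le C_qm_k^{-q}$ for every $q$ and every $k\le N$. Since $\ell_k=(m_k/n)^{1/2}$, it follows that $\|\ell_\tau\|_p\le Cn^{-1/2}$. Both $X_w$ and $x(u)$ lie in the closure of $A_\tau(u)$. Both $Z_w$ and $x(0)$ lie in the closure of $A_N(0)$. Thus $X_w-Z_w$ differs from $x(u)-x(0)$ by $O(n^{-1/2})$ in $L^p$.

The first sum on the right of (A.8) is $O(n^{-1/2})$ in $L^p$. By the Cauchy–Schwarz inequality, term $k$ of the second sum has norm at most $Cn^{-1/2}\min(1,Nm_k^{-1/2})$. That sum is therefore $O(n^{-1/2}\log N)$.

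Finally, (A.1) and the bound on $\tau$ give $\|u_k-(\xi_k-\mathrm E\xi_k)\|_p\le C/m_k$, and $\sum_{k<N}\ell_k/m_k=O(n^{-1/2})$. Altogether, in $L^p$ and uniformly in $\omega$,

$$\sqrt n\,(X_w-Z_w)=\sum_{k<N}T_k\frac{L_k(0)}{\ell_k}\,\zeta_k\,e_{j_k}+O(\log N), \tag{A.9}$$

where $\zeta_k=\sqrt{m_k}\,(\xi_k-\mathrm E\xi_k)$. The $\zeta_k$ are independent and centered, with variances $\frac14+O(1/m_k)$ and uniformly bounded moments of each order.

*Step 5: The limit.* Now give $\omega$ independent fair digits, independent of the sample. Then $w$ is a uniform leaf. The point $x(0)$ has distribution $\mu$, because it is within $C\ell_k$ of a draw from $\mu$ conditioned on $A_k(0)$. It lies almost surely on no cut, so it determines $\omega$, and $\rho$ is a function of $x(0)$.

The ergodic theorem for the doubling map shows that, for almost every $\omega$, the averages of $T_k^2$ over even $k$ and over odd $k$ both tend to $\frac13$. Also $L_k(0)/\ell_k$ tends to $a$ along even $k$ and to $\sqrt2\,b$ along odd $k$. For such $\omega$, Lyapunov's theorem shows that (A.9), divided by $\sqrt N$, is asymptotically normal with covariance matrix

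$$\frac12\cdot\frac13\cdot\frac14\,\mathrm{diag}(a^2,\,2b^2)=\frac1{24f(x(0))}\,\mathrm{diag}(\rho,\,2/\rho).$$

This proves (3.1). By Rosenthal's inequality, each moment of (A.9) divided by $\sqrt N$ is bounded uniformly in $N$ and $\omega$. So the moments converge, which proves (3.2). For two samples, subtract two copies of (A.9), which are independent given $\omega$. ∎

### A.5 Proof of Theorem 4

Let $\bar X_v$ be the mean of group $v$, and $\bar Z_v$ the mean of block $v$. By Jensen's inequality and independence,

$$\mathrm E[M_2]\ge2^{-K}\sum_{|v|=K}\mathrm E|\bar X_v-\bar Z_v|^2\ge2^{-K}\sum_{|v|=K}\big(\mathrm{Var}(\bar X_v)+\mathrm{Var}(\bar Z_v)\big).$$

It suffices to bound the terms in $\bar X_v$ from below by the right side of (4.1).

Call the point with the largest $\psi_v$ in the lower half of group $v$ the *pivot* of $v$. Let $\mathcal F_k$ record the indices and locations of the pivots at levels less than $k$, and the group of level $k$ to which each index belongs. These pivots determine a partition of the square into cells $\Gamma_v$, $|v|=k$.

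Up to null sets, the only constraint that $\mathcal F_k$ places on the other points is that each lies in its own cell. Given $\mathcal F_k$, they are therefore independent and uniform on their cells. A group of level $k$ contains at most $k$ of the pivots, one for each ancestor.

Define

$$W_k=2^{-k}\sum_{|v|=k}\mathrm E\big[\mathrm{Var}(\bar X_v\mid\mathcal F_k)\big].$$

Among sets of given area, the disk has the smallest second moment about its centroid. So a uniform point of $\Gamma_v$ has variance at least $\mathrm{area}(\Gamma_v)/(2\pi)$. The areas sum to 1, and hence, with $m_k=n2^{-k}$,

$$W_k\ge\frac{(1-k/m_k)_+}{2\pi n}. \tag{A.10}$$

Put $\Delta_k(v)=\mathrm E[\bar X_v\mid\mathcal F_{k+1}]-\mathrm E[\bar X_v\mid\mathcal F_k]$. For $|w|=K$, orthogonality of martingale increments gives

$$\mathrm{Var}(\bar X_w)=\sum_{k<K}\mathrm E|\Delta_k(w)|^2+\mathrm E\big[\mathrm{Var}(\bar X_w\mid\mathcal F_K)\big]. \tag{A.11}$$

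If $|v|=k$, then $\Delta_k(v)$ is the average of $\Delta_k(w)$ over the descendants $w$ of $v$ at level $K$. The average of $\mathrm E|\Delta_k(w)|^2$ over these descendants is therefore at least

$$\mathrm E|\Delta_k(v)|^2=\mathrm E\big[\mathrm{Var}(\bar X_v\mid\mathcal F_k)\big]-\frac14\sum_{i=0,1}\mathrm E\big[\mathrm{Var}(\bar X_{vi}\mid\mathcal F_{k+1})\big].$$

Here we used $\bar X_v=\frac12(\bar X_{v0}+\bar X_{v1})$ and the independence of the two halves given $\mathcal F_{k+1}$. The average of the right side over $v$ is $W_k-\frac12W_{k+1}$. Averaging (A.11) over $w$ now gives

$$2^{-K}\sum_{|w|=K}\mathrm{Var}(\bar X_w)\ge\sum_{k<K}\Big(W_k-\frac12W_{k+1}\Big)+W_K\ge\frac12\sum_{k=0}^KW_k.$$

Keep only the terms with $k\le K'=\min(K,\lfloor N-\log_2N\rfloor)$. For these, $\sum k/m_k\le2$. By (A.10) the last sum is at least $(K'-1)/(2\pi n)$, and $K'-1\ge K-\log_2N-2$. ∎

### A.6 Proof of Theorem 5

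Fix a node $v$ of level $K$, and let $D_v$ be the corresponding dyadic cube, of side $2^{-K/d}=(m/n)^{1/d}$. Along the path to $v$, let $\eta_k$ be the largest difference between corresponding faces of the random box of the lemma and the dyadic box. Let $L_k$ be the side of the random box that is cut at level $k$.

This side is a product of $\lfloor k/d\rfloor$ independent factors $\frac12\pm\xi_i$, and is independent of $\xi_k$. By (A.1), $\|L_k\|_p\le C2^{-k/d}$. The cut is at the midpoint plus $L_k\xi_k$, so $\eta_{k+1}\le\eta_k+L_k|\xi_k|$. Because $d\ge3$, the resulting geometric sum is dominated by its last term:

$$\|\eta_K\|_p\le C\sum_{k<K}2^{-k/d}m_k^{-1/2}\le C(m/n)^{1/d}m^{-1/2}. \tag{A.12}$$

Map $B_v$ onto $D_v$ by an increasing affine map in each coordinate. This moves each point by at most $\sqrt d\,\eta_K$, and by the lemma it turns group $v$ into a uniform sample of size $m$ in $D_v$. If $\mathbf Z$ is a second sample, treat it in the same way. If $\mathbf Z$ is the set of centers, its group $v$ is already a scaled copy of the set of $m$ centers. In both cases we obtain a scaled copy of the original problem with $m$ points.

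Put $G(N)=n^{1/d}(\mathrm E[M_p^{\rm opt}])^{1/p}$. Within each group, the algorithm does at least as well as the matching that is optimal for the mapped points. Minkowski's inequality and (A.12) give

$$G(N)\le n^{1/d}(\mathrm E[M_p])^{1/p}\le G(N-K)+Cm^{1/d-1/2}. \tag{A.13}$$

Hold $N-K$ fixed and let $N\to\infty$, and then let $N-K\to\infty$. This shows that on each residue class modulo $d$, the upper limit of $G$ is finite and no larger than the lower limit. So $G$ converges on each class.

The limits are positive, since a uniform point has probability at least $\frac12$ of being at distance $cn^{-1/d}$ or more from any given $n$ points, for a suitable $c>0$. Finally, $N$ and $N-K$ are in the same class. When $m\to\infty$, the two outer expressions in (A.13) therefore have ratio tending to 1, which proves (5.1). ∎

## References

Ajtai, M., Komlós, J., and Tusnády, G. (1984) "On Optimal Matchings," *Combinatorica* **4**, 259-264.

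Ambrosio, L., Goldman, M., and Trevisan, D. (2022) "On the Quadratic Random Matching Problem in Two-Dimensional Domains," *Electronic Journal of Probability* **27**; arXiv:2110.14372.

Ambrosio, L., Stra, F., and Trevisan, D. (2019) "A PDE Approach to a 2-Dimensional Matching Problem," *Probability Theory and Related Fields* **173**, 433-477.

Bentley, J. L. (1975) "Multidimensional Binary Search Trees Used for Associative Searching," *Communications of the ACM* **18**, 509-517.

Bernton, E., Jacob, P. E., Gerber, M., and Robert, C. P. (2019) "Approximate Bayesian Computation with the Wasserstein Distance," *Journal of the Royal Statistical Society, Series B* **81**, 235-269.

Genest, B., Bonneel, N., Nivoliers, V., and Coeurjolly, D. (2025) "BSP-OT: Sparse Transport Plans between Discrete Measures in Loglinear Time," *ACM Transactions on Graphics* **44**, 6.

Goldman, M. and Trevisan, D. (2021) "Convergence of Asymptotic Costs for Random Euclidean Matching Problems," *Probability and Mathematical Physics* **2**, 341-362.

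Hesterberg, T. (undated) "Multivariate Extensions of Nonlinear Control Variates and Concomitants of Order Statistics."

Karp, R. M. (1977) "Probabilistic Analysis of Partitioning Algorithms for the Traveling-Salesman Problem in the Plane," *Mathematics of Operations Research* **2**, 209-224.

Nurbekyan, L., Iannantuono, A., and Oberman, A. M. (2020) "No-Collision Transportation Maps," *Journal of Scientific Computing* **82**; arXiv:1912.02317.

Topsøe, F. (2001) "Bounds for Entropy and Divergence for Distributions over a Two-Element Set," *Journal of Inequalities in Pure and Applied Mathematics* **2**, Article 25.

Tukey, J. W. (1947) "Non-Parametric Estimation II. Statistically Equivalent Blocks and Tolerance Regions: The Continuous Case," *Annals of Mathematical Statistics* **18**, 529-539.

Walther, G. and Zhao, Q. (2023) "Beta-Trees: Multivariate Histograms with Confidence Statements," arXiv:2308.00950.

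Zhang, Y., Wang, T., and Zhang, J. (2026) "SRRM: Improving Recursive Transport Surrogates in the Small-Discrepancy Regime," arXiv:2603.18781.
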